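\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Feedback Secrecy Capacity of the Gaussian Multiple-Access Wiretap Channel with Degraded Message Sets When Only the Cognitive Transmitter Knows the State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, Li, Liang, Ma and Shamai studied the two-user degraded Gaussian multiple-access wiretap channel with degraded message sets and noiseless feedback. They showed that a linear Schalkwijk-Kailath (SK) type scheme loses no rate to weak secrecy or to an additive Gaussian state, provided that both transmitters know the state noncausally. This paper determines how much of that result survives when the state is known only to the cognitive transmitter, the one that holds both messages. First, we find the feedback capacity region for all positive powers and variances. It is also the weak secrecy capacity region, and it is achieved without a key by a vector SK scheme with state-dependent rotations. Next, we prove that nonlinearity is necessary: if the other transmitter uses the feedback linearly, an arc of the boundary is unachievable, whatever the cognitive transmitter does. Finally, we show that the state always costs rate and that feedback always enlarges the capacity region. Compared with the channel without feedback and without a secrecy constraint, the sum rate grows by at most half a bit and by at most a factor of two. Both constants are sharp.
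\end{abstract}

\section{Introduction}

In the multiple-access channel (MAC) with degraded message sets (DMS), Transmitter 1 holds a common message, and the cognitive Transmitter 2 holds this message and a private one. The capacity region follows from \cite{sw}. In contrast to the Gaussian MAC (GMAC) with independent messages \cite{oz}, it is not enlarged by feedback \cite{bl}. When an additive Gaussian state is present, as in dirty paper coding \cite{costa}, the known results depend on who sees the state in advance:
\begin{itemize}
\item If all transmitters see it, the Schalkwijk-Kailath (SK) feedback scheme \cite{sk} can cancel it through an offset in the first symbol. This was shown for one user in \cite{mw}. The state is also harmless on the two-user GMAC with feedback \cite{wva,ros}.
\item If only Transmitter 2 sees it, the capacity region of the GMAC-DMS without feedback was found in \cite{sbsv}. This Gaussian region does not change when Transmitter 1 learns the state strictly causally \cite{zps}. We know of no characterization when the output is fed back to Transmitter 1.
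\item If only Transmitter 1 sees it, bounds without feedback are given in \cite{zklv,ylsp}.
\end{itemize}

Feedback also provides secrecy. G\"und\"uz, Brown and Poor \cite{gbp} observed that the SK scheme is weakly secure as it stands. Dai \emph{et al.} \cite{dai} call a capacity-achieving scheme with this property self-secure capacity-achieving (SSCA). They gave linear SSCA schemes for the GMAC with a wiretapper and DMS (GMAC-WT-DMS), both without state and with a state known to both transmitters. In their setting four statements hold together: secrecy costs nothing, linear processing is optimal, the state costs nothing, and feedback does not enlarge the ordinary capacity region.

We ask whether Transmitter 1 needs the state for these conclusions. The question is natural because Transmitter 2 knows both messages and could compute both offsets of \cite{dai} alone. We show that the first statement survives and the other three fail, for all positive powers and variances. The contributions are as follows.

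\textbf{1}) We determine the feedback capacity region when only Transmitter 2 knows the state, and we give an SSCA scheme for it (Theorem \ref{T1}). The common message is refined by a vector SK recursion. Before each step, Transmitter 2 selects a rotation that partly aligns the current error vector with the coming state, and announces it through the channel. Transmitter 1 reads the announcement from the feedback. Its input thus becomes correlated with a state that it never observes.

Paying a mutual information to coordinate an uninformed party with a future state is a known idea: see \cite{ghn} for repeated games and \cite{pss} for conferencing encoders. Here the coordination takes place inside an SK recursion, which keeps the scheme self-secure. Our converse extends the bound of \cite{sbsv} to inputs $X_1$ that depend on the state through feedback.

\textbf{2}) We prove that an arc of the boundary is unachievable if Transmitter 1 sends an arbitrary codeword plus a linear function of the feedback (Theorem \ref{T2}). Transmitter 2 and the decoder are unrestricted. Linear schemes were already known to fail for common-message broadcasting \cite{wmw} and for norm-limited deterministic noise \cite{hms}. Those results restrict the dimension of the message point, and ours does not. The proof shows that an optimal linear code would yield a strictly triangular matrix that is nearly orthogonal and nearly skew-symmetric.

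\textbf{3}) We show that the region lies strictly between the region of \cite{sbsv}, which has no feedback and no secrecy constraint, and the region of \cite{dai}. The sum-rate gain over the former is at most half a bit and at most a factor of two, and neither constant can be lowered (Theorem \ref{T3}). Bounds of this form are classical for one user in colored noise \cite{cp}.

Throughout, $\log$ has base 2 and $|\cdot|$ is the Euclidean norm. For a random vector $A$ we write $\|A\|^2=E|A|^2$ and $\Sigma(A)=E[AA^\top]$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms.

Section \ref{s2} gives the model and a preliminary lemma. Sections \ref{s3}, \ref{s4} and \ref{s5} treat the three contributions in order, and Section \ref{s6} concludes.

\section{Model Formulation and Preliminary}\label{s2}

\subsection{Model formulation: the GMAC-WT-DMS with one-sided state information}

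At time $i\in\{1,\dots,N\}$, the receiver and the wiretapper observe
\begin{equation}
Y_i=X_{1,i}+X_{2,i}+S_i+\eta_i,\qquad Z_i=Y_i+\tilde\eta_i ,
\end{equation}
respectively. The variables $S_i\sim\mathcal N(0,Q)$, $\eta_i\sim\mathcal N(0,1)$ and $\tilde\eta_i\sim\mathcal N(0,\sigma_2^2)$ and the uniform messages $W_1,W_2$ are all independent. The unit noise variance is a normalization. The power constraints are $\|X_k^N\|^2\le NP_k$ for $k=1,2$. We always assume $P_1,P_2,Q,\sigma_2^2>0$, and we put
\[
q=\sqrt Q,\qquad C_2=\tfrac12\log(1+P_2).
\]

The input $X_{1,i}$ is a function of $(W_1,Y^{i-1})$, and $X_{2,i}$ is a function of $(W_1,W_2,S^N,Y^{i-1})$. The encoders may also use independent local randomness. The receiver estimates both messages from $Y^N$, with average error probability $P_e$.

A pair $(R_1,R_2)$ is achievable if it is the limit of the rates of a sequence of codes with $N\to\infty$ and $P_e\to0$. It is achievable with weak secrecy if, in addition, $I(W_1,W_2;Z^N)/N\to0$. The two sets of pairs are closed, and we denote them by $\mathcal C^f$ and $\mathcal C^f_s$. We call a weakly secure scheme \emph{self-secure} if it is deterministic, uses no key, and does not depend on $\sigma_2^2$.

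If both transmitters know $S^N$, the feedback capacity region with or without weak secrecy is \cite[Theorem 2]{dai}
\begin{equation}\label{both}
\bigcup_{0\le\rho\le1}\left\{(R_1,R_2)\in\mathbb R_+^2:\
\begin{aligned}R_2&\le\tfrac12\log\big(1+P_2(1-\rho^2)\big),\\
R_1+R_2&\le\tfrac12\log\big(1+P_1+P_2+2\rho\sqrt{P_1P_2}\big)\end{aligned}\right\}.
\end{equation}

\subsection{Preliminary: the scalar SK recursion}

We use the recursion of \cite{sk} in the following form.

\begin{lemma}\label{L1}
Let $v>0$ and $c=\sqrt{1+v}$, and let $\eta_0,\dots,\eta_n$ be i.i.d. $\mathcal N(0,1)$. Define
\[
V_1=\sqrt v\,\eta_0,\quad V_{i+1}=\frac{V_i-v\eta_i}{c},\quad \eta_i'=V_i+\eta_i,\quad \ell(z)=\sqrt v\sum_{i=1}^nc^{-i-1}z_i .
\]
Then each $V_i$ is $\mathcal N(0,v)$, the variables $\eta'_1,\dots,\eta'_n$ are i.i.d. $\mathcal N(0,1+v)$, and
\[
\eta_0-\ell(\eta')=c^{-n}\gamma,\qquad \gamma=V_{n+1}/\sqrt v\sim\mathcal N(0,1).
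\]
The coefficient vector of $\ell$ has norm at most $1$.
\end{lemma}

\begin{IEEEproof}
The map from $(V_i/\sqrt v,\eta_i)$ to $(V_{i+1}/\sqrt v,\eta_i'/c)$ is orthogonal, which gives the distributions by induction. Iterating $V_i=V_{i+1}/c+v\eta_i'/c^2$ gives the identity. Finally, $v\sum_{i\ge1}c^{-2i-2}=c^{-2}\le1$.
\end{IEEEproof}

\section{The SSCA Feedback Scheme with One-Sided State Information}\label{s3}

This section first defines a rate region, then gives a scheme that achieves it, and finally proves secrecy and optimality.

Let $\mathcal P$ be the compact set of $\omega=(p,r,x,y,v)$ with
\[
0\le p\le\sqrt{P_1},\qquad |r|\le1,\qquad v\ge0,\qquad x^2+y^2+v\le P_2 .
\]
For $\omega\in\mathcal P$ define
\begin{equation}\label{par}
\begin{gathered}
s=\sqrt{1-r^2},\qquad \mu=p+x+rq,\qquad w=sq+y,\qquad D=w^2+v+1,\\
F=s^2(1+v),\qquad G=F\Big(1+\frac{\mu^2}{D}\Big),\qquad \beta=\frac{sqw}{D},\qquad g=\frac{QF}{D}.
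\end{gathered}
\end{equation}
The region is the closed set
\begin{equation}\label{reg}
\mathcal R=\bigcup_{\omega\in\mathcal P:\,F\ge1}\Big\{(R_1,R_2)\in\mathbb R_+^2:\ R_2\le\tfrac12\log F,\ \ R_1+R_2\le\tfrac12\log G\Big\}.
\end{equation}

To interpret the parameters, take independent $U,U',\eta\sim\mathcal N(0,1)$ and $V\sim\mathcal N(0,v)$, and set
\begin{equation}\label{test}
X_1=pU,\qquad S=q(rU+sU'),\qquad X_2=xU+yU'+V .
\end{equation}
Then $Y=\mu U+Y'$, where $Y'=wU'+V+\eta$ has variance $D$. Moreover,
\begin{equation}\label{mmse}
E[S|U,Y]=rqU+\beta Y',\qquad \Var(S|U,Y)=s^2Q-\beta^2D=g .
\end{equation}
Thus $r$ is the correlation between the state and the input of Transmitter 1. In this notation, the Gaussian result of \cite{sbsv} says that the capacity region without feedback and without secrecy is \eqref{reg} restricted to $r=0$.

\subsection{A rotated SK scheme}\label{scheme}

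Replacing $(p,r,x)$ by $(\sqrt{P_1},|r|,|x|)$ preserves $F$ and does not decrease $G$. If $F=1$, a small change makes $F>1$: decrease $r$ if $r>0$, and otherwise shrink $(x,y)$ and increase $v$. By continuity, it therefore suffices to treat
\begin{equation}\label{int}
F>1,\quad 0<r<1,\quad x\ge0,\quad 0<p<\sqrt{P_1},\quad x^2+y^2+v<P_2 .
\end{equation}
Fix such an $\omega$, an integer $K$, and $0<\delta<\frac14\log F$. We let $n\to\infty$ with these fixed. Put
\[
a=\sqrt{1+\mu^2/D},\quad \kappa=\frac{\mu}{\mu^2+D},\quad J=\lceil s^{-n}2^{n\delta}\rceil,\quad M=\lfloor F^{n/2}2^{-2n\delta}\rfloor .
\]
With $c=\sqrt{1+v}$ we have $F=s^2c^2$, so $JMc^{-n}\to0$.

The transmission consists of two preambles of $n$ slots each, followed by blocks $b=0,\dots,2K$ of $n+1$ slots each. Hence $N=2n+(2K+1)(n+1)$. In block $b$, the subscript $(b,0)$ refers to the first slot. The subscript $b$ alone refers to the vector formed by the other $n$ slots.

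For $1\le b\le2K$ and $0\le j<J$, draw independent Haar-distributed orthogonal $n\times n$ matrices $O_{b,j}$, which we call rotations. They are public and will be fixed below.

Let $d=2\sqrt{n(Q+1)}\,a^{-K}$, and let $\Theta$ be a maximal $2d$-separated subset of the ball of radius $p\sqrt n$ in $\mathbb R^n$. Comparing volumes shows that $\Theta$ has at least
\begin{equation}\label{pack}
\Big(\frac{p\,a^K}{4\sqrt{Q+1}}\Big)^n
\end{equation}
points. The message $W_1$ is a pair $(\theta_1,\theta_2)\in\Theta^2$. The message $W_2$ is a list $(m_0,\dots,m_{2K})$ of integers with $0\le m_b<M$.

\emph{Encoding:} In preamble $k\in\{1,2\}$, Transmitter 1 sends $\theta_k$ and Transmitter 2 is silent. From the output $Y^{(k)}$, both transmitters compute
\begin{equation}\label{init}
\epsilon_k=(\theta_k-Y^{(k)})/\sqrt{Q+1}.
\end{equation}
This is a standard Gaussian vector determined by the state and the noise.

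At the start of block $b\ge1$, both transmitters know $\epsilon_b$, $\epsilon_{b+1}$ and an index $\hat\jmath_b$. Define
\[
U_b=O_{b,\hat\jmath_b}\epsilon_b,\qquad U_b'=(S_b/q-rU_b)/s ,
\]
and put $U_0=U_0'=0$. Transmitter 2 then knows in advance the vector
\[
H_b=(p+x)U_b+yU_b'+S_b ,
\]
which equals $\mu U_b+wU_b'$ for $b\ge1$. Block $b$ has four steps.

\begin{enumerate}
\item Transmitter 2 chooses $j_{b+1}$ to be the index $j$ for which the cosine of the angle between $O_{b+1,j}\epsilon_{b+1}$ and $S_{b+1}$ is closest to $r$. In the last block it sets $j_{2K+1}=0$.

\item In the first slot, Transmitter 1 is silent and Transmitter 2 sends
\[
X_{2,b,0}=\frac{Jm_b+j_{b+1}}{JM}+\ell(H_b)-S_{b,0}.
\]
The term $\ell(H_b)$ is an offset of the kind used in \cite{mw,dai}.

\item In the other $n$ slots, Transmitter 1 sends $pU_b$ and Transmitter 2 sends $xU_b+yU_b'+V_b$. Here $V_b$ is generated as in Lemma \ref{L1} from the noise of block $b$, which Transmitter 2 recovers causally from the feedback. The output is $Y_b=H_b+\eta_b'$.

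\item All three terminals round $JM(Y_{b,0}-\ell(Y_b))$ to the nearest integer, with ties rounded up. By Lemma \ref{L1}, the result is
\begin{equation}\label{round}
Jm_b+j_{b+1}+\nu_b ,
\end{equation}
where $\nu_b$ is $JMc^{-n}\gamma_b$ rounded in the same way. The quotient and remainder of \eqref{round} on division by $J$ are called $\hat m_b$ and $\hat\jmath_{b+1}$. If $b\ge1$, both transmitters also compute
\begin{equation}\label{upd}
\epsilon_{b+2}=a(U_b-\kappa Y_b).
\end{equation}
\end{enumerate}
The odd and even blocks run separate recursions, so that $\epsilon_{b+1}$ is available in Step 1.

Since $\hat\jmath_{b+1}=(j_{b+1}+\nu_b)\bmod J$ does not involve $m_b$, induction on $b$ gives the following property. It holds whether or not decoding errors occur.

\emph{Property (P):} For $1\le b\le 2K$, the variables $j_b,\hat\jmath_b,U_b,U_b',H_b,Y_b,\epsilon_{b+2}$ are functions of the states, the receiver noises and the rotations up to block $b$. They do not depend on the messages. The first five do not depend on the noise of block $b$.

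\emph{Analysis of the average transmission power:} We first show by induction that $|\epsilon_b|^2/n\to1$ in probability. This holds for $b=1,2$. Assume it for some $b\le2K$.

By (P), $\epsilon_b$ is independent of $S_b$ and of the rotations of block $b$. The $J$ cosines compared in the choice of $j_b$ are therefore i.i.d., with density proportional to $(1-t^2)^{(n-3)/2}$ on $[-1,1]$. For $n\ge3$ and fixed $0<\tau<r$, each lies in $[r-\tau,r]$ with probability at least $\tau s^{n-3}/2$. Since $Js^n\to\infty$, the selected cosine tends to $r$ in probability. Also $\Pr\{\nu_{b-1}\ne0\}\to0$.

It follows that the Gram matrix of $(U_b,U_b')$, divided by $n$, tends to the identity. The vector $\eta_b'$ is white and independent of this pair. Hence
\[
|\epsilon_{b+2}|^2/n\to a^2\big[(1-\kappa\mu)^2+\kappa^2D\big]=1 ,
\]
which completes the induction.

The norms of $\epsilon_b,U_b,U_b',H_b$ are at most a constant, independent of $n$, times $|\epsilon_1|+|\epsilon_2|+\sum_{b'}(|S_{b'}|+|\eta'_{b'}|)$. Their squares divided by $n$ are thus uniformly integrable, and the above limits also hold in $L^1$. The vector $V_b$ is centered and independent of $(U_b,U_b')$ and the rotations, so it adds exactly $nv$ to the expected energy of Transmitter 2.

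It remains to bound the energy of the first slots. Multiplying $S_b$ and all $O_{b,j}$ on the left by one fixed orthogonal matrix preserves their joint law, leaves $\hat\jmath_b$ unchanged, and rotates $H_b$. So $H_b$ is rotation invariant in law, and $E[\ell(H_b)^2]\le\|H_b\|^2/n=O(1)$. Consequently the nonnegative variable
\[
\Lambda=\sum_{b=1}^{2K}\left(\Big|\frac{|U_b|^2}{n}-1\Big|+\Big|\frac{|xU_b+yU_b'|^2}{n}-x^2-y^2\Big|\right)+\frac1n\sum_{b=0}^{2K}X_{2,b,0}^2
\]
satisfies $E\Lambda\to0$.

\emph{Decoding:} The receiver estimates $W_2$ by $(\hat m_0,\dots,\hat m_{2K})$. It knows every $\hat\jmath_b$, and \eqref{init} and \eqref{upd} give
\[
\theta_k=Y^{(k)}+\sqrt{Q+1}\,\epsilon_k,\qquad \epsilon_b=O_{b,\hat\jmath_b}^\top(\kappa Y_b+\epsilon_{b+2}/a).
\]
It runs this recursion backwards with $\epsilon_{k+2K}$ replaced by zero, and outputs the point of $\Theta$ nearest to the result.

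\emph{Decoding error probability analysis:} With probability tending to one, all $\nu_b$ vanish, and then $W_2$ is decoded correctly. The result of the backward recursion is at distance $\sqrt{Q+1}\,a^{-K}|\epsilon_{k+2K}|$ from $\theta_k$. This is less than $d$ with probability tending to one. So $P_e+E\Lambda\to0$ on average over the rotations.

For each $n$, fix rotations for which $P_e+E\Lambda$ is at most its average. By \eqref{int}, the resulting deterministic code meets both power constraints for large $n$. Letting $n\to\infty$, then $K\to\infty$ and $\delta\to0$, and using \eqref{pack}, we achieve the corner
\[
(R_1,R_2)=\big(\log a,\ \tfrac12\log F\big),\qquad R_1+R_2=\tfrac12\log G .
\]
Since Transmitter 2 knows $W_1$, any part of the list $(m_b)$ can carry common rather than private data. The analysis holds for any distribution of $(\theta_1,\theta_2,(m_b))$, so the message sets can also be reduced. Hence $\mathcal R\subseteq\mathcal C^f$.

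\subsection{Capacity result}

The next lemma gives the converse. It keeps track of the slack in each inequality, which Section \ref{s4} will need. Let $T$ denote $W_1$ together with the local randomness of both encoders. In this lemma and in Section \ref{s4}, the letters $X_1,S,Y$ denote vectors of length $N$.

\begin{lemma}\label{L2}
Every code has an associated $\omega\in\mathcal P$ with $\|X_1\|^2=Np^2$ and the following properties. Put $U=X_1/p$ (with $U=0$ if $p=0$), $Y'=Y-\mu U$ and $\Delta=S-rqU-\beta Y'$. Then
\begin{equation}\label{mom}
\|Y\|^2=N(\mu^2+D),\qquad \|Y'\|^2=ND,\qquad \|\Delta\|^2=Ng .
\end{equation}
The quantities
\begin{align*}
d_1&=\tfrac N2\log\big(2\pi e(\mu^2+D)\big)-h(Y),\\
d_2&=\tfrac N2\log(2\pi eD)-h(Y|T),\\
d_3&=\tfrac N2\log(2\pi eg)-h(\Delta|Y,T,W_2)
\end{align*}
are finite and nonnegative, and
\begin{equation}\label{id}
I(W_2;Y|T)=\tfrac N2\log F-d_2-d_3,\qquad I(T,W_2;Y)=\tfrac N2\log G-d_1-d_3 .
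\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{A1}.
\end{IEEEproof}

\begin{theorem}\label{T1}
Suppose that only Transmitter 2 knows the state and that both transmitters have noiseless feedback. Then $\mathcal C_s^f=\mathcal C^f=\mathcal R$, and the rotated SK scheme is SSCA.
\end{theorem}

\begin{IEEEproof}
Take codes achieving $(R_1,R_2)$, and pass to a subsequence on which their parameters converge in $\mathcal P$. Fano's inequality and \eqref{id} show that the limit satisfies $F\ge2^{2R_2}$ and $G\ge2^{2(R_1+R_2)}$. Thus $\mathcal C^f_s\subseteq\mathcal C^f\subseteq\mathcal R$.

It remains to prove that the scheme of Section \ref{scheme} is weakly secure. As in \cite{gbp,dai}, we reveal the channel randomness to the wiretapper. Let $\Gamma=(S^N,\eta^N)$, which is independent of the messages. By (P), $Y^N$ is the sum of a function of $\Gamma$ and a vector that equals $\theta_k$ in preamble $k$, equals $m_b/M$ in slot $(b,0)$, and is zero elsewhere. Therefore, for any distribution of the messages,
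\[
I(W_1,W_2;Z^N)\le I(W_1,W_2;Z^N|\Gamma)\le n\log\Big(1+\frac{P_1}{\sigma_2^2}\Big)+\frac{2K+1}{2}\log\Big(1+\frac1{\sigma_2^2}\Big).
\]
After division by $N$ this is $O(1/K+1/n)$. Taking $K\to\infty$ slowly enough with $n$ gives $\mathcal R\subseteq\mathcal C^f_s$.
\end{IEEEproof}

\section{The Limit of Linear Feedback Schemes}\label{s4}

This section shows that the nonlinear step of the rotated scheme cannot be avoided. Call a code \emph{linear at Transmitter 1} if
\begin{equation}\label{lin}
X_1=\phi(T)+\mathsf BY ,
\end{equation}
where $\phi$ is arbitrary and $\mathsf B$ is a deterministic strictly lower triangular matrix. Nothing is required of Transmitter 2 or of the decoder. Condition \eqref{lin} holds for all codes without feedback, for SK-type codes, and for linear-feedback codes in the sense of \cite{awkj}.

For $0\le R_2\le C_2$, the largest sum rate in $\mathcal R$ is
\begin{equation}\label{phi}
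\Phi(R_2)=\max\big\{\tfrac12\log G:\ \omega\in\mathcal P,\ F\ge2^{2R_2}\big\}.
\end{equation}
Let $R_2^*$ be the largest value of $\frac12\log F$ among the maximizers for $\Phi(0)$. Equivalently, it is the largest private rate at which the sum capacity is attained.

\begin{lemma}\label{L3}
Every maximizer in \eqref{phi} has $p=\sqrt{P_1}$, $x\ge0$, $r\ge0$ and $rq\ne\beta\mu$. If $R_2<C_2$, it also has $r>0$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{A2}.
\end{IEEEproof}

\begin{theorem}\label{T2}
We have $R_2^*<C_2$. For every $R_2\in[R_2^*,C_2)$, the boundary point $(\Phi(R_2)-R_2,R_2)$ of $\mathcal R$ is not achievable by codes that are linear at Transmitter 1, even without a secrecy constraint.
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{L3}, the maximizers for $\Phi(0)$ have $r>0$ and hence $F<1+P_2$. So $R_2^*<C_2$.

The region $\mathcal C^f$ is convex by time sharing, so $\Phi$ is concave. It is smaller than $\Phi(R_2^*)$ to the right of $R_2^*$, and is thus strictly decreasing on $[R_2^*,C_2]$. Consequently, for $R_2$ in this interval, every maximizer in \eqref{phi} has $F=2^{2R_2}$.

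Suppose that codes satisfying \eqref{lin} achieve the stated point. Along a subsequence their parameters converge. By Fano's inequality and \eqref{id}, the limit is a maximizer. Both rate bounds are then tight, so
\[
d_1,d_2,d_3=o(N).
\]
Below, the parameters are those of the code of length $N$. By Lemma \ref{L3}, the numbers $p$, $r$, $\mu$ and $rq-\beta\mu$ stay bounded away from zero.

For random vectors, write $A\approx A'$ if $\|A-A'\|^2=o(N)$. For matrices, write $\mathsf A\approx\mathsf A'$ if $\|\mathsf A-\mathsf A'\|_1=o(N)$. We use two facts.
\begin{itemize}
\item[(i)] $\|E[AA'^\top]\|_1\le\|A\|\,\|A'\|$. In particular, $A\approx A'$ and $\|A\|^2=O(N)$ imply $\Sigma(A)\approx\Sigma(A')$.
\item[(ii)] If $\|A\|^2=N\alpha$ with $\alpha=O(1)$, and $h(A)\ge\frac N2\log(2\pi e\alpha)-o(N)$, then $\Sigma(A)\approx\alpha\mathsf I$.
\end{itemize}
Fact (i) follows from the triangle and Cauchy-Schwarz inequalities. For (ii), let $\alpha\lambda_i$ be the eigenvalues of $\Sigma(A)$, so that $\sum\lambda_i=N$. The Gaussian entropy bound gives $\sum(\lambda_i-1-\ln\lambda_i)=o(N)$. Since $\lambda-1-\ln\lambda\ge(\sqrt\lambda-1)^2$ and $\sum(\sqrt{\lambda_i}+1)^2\le4N$, Cauchy-Schwarz gives $\sum|\lambda_i-1|=o(N)$.

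\emph{Step 1: the output and the state estimate are nearly white.} By (ii),
\begin{equation}\label{w1}
\Sigma(Y)\approx(\mu^2+D)\mathsf I,\qquad \Sigma(\Delta)\approx g\mathsf I .
\end{equation}
Let $\bar\Delta=E[\Delta|Y,T]$. Then
\[
h(\Delta|Y,T,W_2)\le h(\Delta-\bar\Delta)\le\tfrac N2\log\big(2\pi e(g-\|\bar\Delta\|^2/N)\big),
\]
so $d_3=o(N)$ forces $\bar\Delta\approx0$.

The vector $\hat S=rqU+\beta Y'=S-\Delta$ is a function of $(Y,T)$. By (i), $E[\hat S\Delta^\top]=E[\hat S\bar\Delta^\top]\approx0$. Using $\Sigma(S)=Q\mathsf I$, $E[S|T]=0$ and \eqref{mmse}, we obtain
\begin{equation}\label{w2}
\Sigma(\hat S)\approx(r^2Q+\beta^2D)\mathsf I,\qquad E[\hat S|T]=-E[\bar\Delta|T]\approx0 .
\end{equation}

\emph{Step 2: linearity gives a triangular representation.} Let $\tilde Y=Y-E[Y|T]$. Since $h(Y|T)$ is finite, $\Sigma(\tilde Y)$ is nonsingular. Write it as $\mathsf L\mathsf L^\top$, where $\mathsf L$ is lower triangular with diagonal entries $l_i>0$. Put $\xi=\mathsf L^{-1}\tilde Y$, so that $\Sigma(\xi)=\mathsf I$ and $E[\xi|T]=0$. By \eqref{lin},
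\[
U=E[U|T]+\mathsf M\xi,\qquad Y'=E[Y'|T]+(\mathsf L-\mu\mathsf M)\xi ,
\]
where $\mathsf M=\mathsf B\mathsf L/p$ is strictly lower triangular. Thus $E[\xi^\top Y']=\sum l_i$. Since $h(Y|T)\le\sum\frac12\log(2\pi e\,l_i^2)$,
\[
\|Y'-\sqrt D\,\xi\|^2=2D\sum_i\Big(1-\frac{l_i}{\sqrt D}\Big)\le2D\sum_i\ln\frac{\sqrt D}{l_i}\le(2\ln2)Dd_2=o(N).
\]
So $Y'\approx\sqrt D\,\xi$, and hence $E[Y'|T]\approx0$. As $r$ is bounded away from zero, \eqref{w2} now gives $E[U|T]\approx0$. Therefore
\begin{equation}\label{big}
U\approx\mathsf M\xi,\qquad \|\mathsf M\|_F^2=N-\|E[U|T]\|^2=N-o(N).
\end{equation}

\emph{Step 3: the two whiteness conditions conflict.} We have $Y\approx(\mu\mathsf M+\sqrt D\,\mathsf I)\xi$ and $\hat S\approx(rq\mathsf M+\beta\sqrt D\,\mathsf I)\xi$. Substituting into \eqref{w1} and \eqref{w2}, and dividing by $\mu$ and $rq$ respectively, gives
\begin{align*}
\mu(\mathsf M\mathsf M^\top-\mathsf I)+\sqrt D(\mathsf M+\mathsf M^\top)&\approx0,\\
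rq(\mathsf M\mathsf M^\top-\mathsf I)+\beta\sqrt D(\mathsf M+\mathsf M^\top)&\approx0 .
\end{align*}
The determinant $\sqrt D(\beta\mu-rq)$ of this system is bounded away from zero. Hence $\mathsf M\mathsf M^\top\approx\mathsf I$ and $\mathsf M+\mathsf M^\top\approx0$.

Let $\mathsf O$ be an orthogonal polar factor of $\mathsf M$. Applying $(t-1)^2\le|t^2-1|$ to the singular values of $\mathsf M$ gives $\|\mathsf M-\mathsf O\|_F^2=o(N)$. Strict triangularity gives $\tr(\mathsf M^2)=0$. It follows that
\[
\|\mathsf M\|_F^2=\tr\big(\mathsf M^\top(\mathsf M+\mathsf M^\top)\big)\le\|\mathsf M+\mathsf M^\top\|_1+2\|\mathsf M-\mathsf O\|_F\|\mathsf M\|_F=o(N).
\]
This contradicts \eqref{big}.
\end{IEEEproof}

\section{The Cost of the State and the Gain from Feedback}\label{s5}

We compare $\Phi(R_2)$ with two other maximal sum rates at the same private rate. Let $\Phi^{\rm both}(R_2)$ be that of \eqref{both}, where both transmitters know the state. Let $\Phi^{\rm nf}(R_2)$ be that of our model without feedback and without a secrecy constraint. By \cite{sbsv}, it is \eqref{phi} restricted to $r=0$.

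\begin{theorem}\label{T3}
Let $0\le R_2\le C_2$.
\begin{enumerate}
\item[(a)] $\Phi(R_2)<\Phi^{\rm both}(R_2)$. For fixed $P_1,P_2$, we have $\Phi(0)\to C_2$ as $Q\to\infty$.
\item[(b)] $\Phi(R_2)>\Phi^{\rm nf}(R_2)$ if $R_2<C_2$.
\item[(c)] $\Phi(R_2)\le\min\{\Phi^{\rm nf}(R_2)+\frac12,\ 2\Phi^{\rm nf}(R_2)\}$. Neither $\frac12$ nor $2$ can be replaced by a smaller constant valid for all $P_1,P_2,Q$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{A3}. The sharpness in (c) is shown in the example below.
\end{IEEEproof}

Giving the state to the other transmitter does not restore \eqref{both} either.

\begin{corollary}
If only Transmitter 1 knows the state, the feedback sum capacity, with or without weak secrecy, equals $\Phi(0)$ with $P_1$ and $P_2$ exchanged. It is strictly smaller than $\Phi^{\rm both}(0)$.
\end{corollary}

\begin{IEEEproof}
Revealing $W_2$ to Transmitter 1 bounds the sum rate by the capacity for a single common message, and $R_2=0$ attains this bound. With only a common message, the model is that of Theorem \ref{T1} with the transmitters exchanged. Strictness follows from Theorem \ref{T3}(a), because $\Phi^{\rm both}(0)$ is symmetric in $P_1,P_2$.
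\end{IEEEproof}

\emph{Example:} Fix $P_2$ and $k>0$, put $P_1=k^2Q$, and let $Q\to\infty$. With or without feedback we may take $p=kq$, so that
\[
G=(1+v)s^2\left(1+\frac{(k+r+x/q)^2}{(s+y/q)^2+(1+v)/Q}\right).
\]
The feasible set of $(r,x,y,v)$ does not depend on $Q$, and $F\ge1$ implies $s^2\ge1/(1+P_2)$. On this set, $G$ converges uniformly to $(1+v)(1+k^2+2kr)$, and $\partial G/\partial r$ converges uniformly to $2k(1+v)$. Hence
\begin{align*}
\Phi(R_2)&\to C_2+\tfrac12\log\Big(1+k^2+2k\sqrt{1-2^{2(R_2-C_2)}}\Big),\\
\Phi^{\rm nf}(R_2)&\to C_2+\tfrac12\log(1+k^2).
\end{align*}
For $k=1$ and $P_2=15$, the limits in bits are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$R_2$ & 0 & 1 & 1.5 & 2\\ \hline
$\Phi(R_2)$ & 2.988 & 2.950 & 2.886 & 2.5\\
$\Phi^{\rm nf}(R_2)$ & 2.5 & 2.5 & 2.5 & 2.5
\end{tabular}
\end{center}

Now take $R_2=0$. For $k=1$ and $P_2\to\infty$, the difference of the two limits tends to $\frac12$. For $k^2=P_2\to0$, they are asymptotic to $2P_2\log e$ and $P_2\log e$, so their ratio tends to $2$. This proves the sharpness in Theorem \ref{T3}(c).

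Finally, for fixed $k,P_2$ and all large $Q$, we have $\partial G/\partial r>0$ on the feasible set. A maximizer for $\Phi(0)$ must then have $F=1$, so $R_2^*=0$. In this regime Theorem \ref{T2} applies to every $R_2<C_2$. In particular, codes linear at Transmitter 1 fall short even for a single common message.

\section{Conclusion}\label{s6}

When only the cognitive transmitter knows the state, weak secrecy still costs nothing under noiseless feedback. The state, however, strictly reduces the region of \cite{dai}, and achieving the whole remaining region requires nonlinear use of the feedback at Transmitter 1. Two questions are not settled here:
\begin{itemize}
\item The exact region of codes that are linear at Transmitter 1. Theorem \ref{T2} proves a gap but does not evaluate it.
\item The full feedback region when only Transmitter 1 knows the state. We have determined only its sum capacity.
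\end{itemize}

\appendices

\section{Proof of Lemma \ref{L2}}\label{A1}

Give random vectors of length $N$ the inner product $\frac1NE[A^\top A']$. The noise vector $\eta$ has unit length. It is orthogonal to $X_1$, $S$ and $X_2$, because $\eta_i$ is centered and independent of $(X_{1,i},S_i,X_{2,i})$.

Gram-Schmidt orthogonalization of $X_1,S,X_2$ gives an $\omega\in\mathcal P$ for which their Gram matrix is the covariance matrix of \eqref{test}. If $p=0$ we take $r=x=0$, and if $s=0$ we take $y=0$. Then \eqref{mom} follows from \eqref{test} and \eqref{mmse}.

Given $(T,W_2,S)$, the difference $Y_i-\eta_i$ is a function of $Y^{i-1}$. So $h(Y|T,W_2,S)=\frac N2\log(2\pi e)$. The entropies $h(Y)$, $h(Y|T)$ and $h(Y|T,W_2)$ are at least this large, and they are finite by \eqref{mom}. The state is independent of $(T,W_2)$, and $S-\Delta$ is a function of $(Y,T)$. Expanding $h(S,Y|T,W_2)$ in both orders gives
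\begin{equation}\label{chain}
h(Y|T,W_2)+h(\Delta|Y,T,W_2)=\tfrac N2\log(2\pi eQ)+\tfrac N2\log(2\pi e).
\end{equation}
In particular, $h(\Delta|Y,T,W_2)$ is finite and $g>0$.

The Gaussian entropy bound and \eqref{mom} give $d_1,d_3\ge0$. Since $U_i$ is a function of $(T,Y^{i-1})$,
\[
h(Y|T)=\sum_ih(Y_i'|T,Y^{i-1})\le\sum_ih(Y_i')\le\tfrac N2\log(2\pi eD),
\]
so $d_2\ge0$. As $Q/g=D/F$, equation \eqref{chain} reads
\[
h(Y|T,W_2)=\tfrac N2\log(2\pi eD/F)+d_3 .
\]
Subtracting this from $h(Y|T)$ and from $h(Y)$ gives \eqref{id}.

\section{Proof of Lemma \ref{L3}}\label{A2}

The quantities $F$ and $D$ do not depend on $p$, on $x$, or on the sign of $r$. For fixed $F\ge1$ and $D$, the value $G$ is strictly increasing in $|\mu|$. So a maximizer has $p=\sqrt{P_1}$ and $x,r\ge0$. In particular $\mu>0$. Also $s>0$, because $F\ge1$.

If $R_2=C_2$, feasibility forces $r=x=y=0$. Then $\beta\mu>0=rq$, as required. From now on let $R_2<C_2$.

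Suppose that $r=0$, and replace $r$ by a small $\varepsilon>0$. If $v=P_2$, the constraint on $F$ is slack, and we change nothing else. If $v<P_2$, we also replace $v$ by
\[
v'=\frac{1+v}{1-\varepsilon^2}-1
\]
and multiply $(x,y)$ by $\sqrt{(P_2-v')/(P_2-v)}$. This preserves $F$ and the power constraint. In both cases $F$ and $D$ change by $O(\varepsilon^2)$, while $\mu$ increases by $\varepsilon q+O(\varepsilon^2)$. So $G$ increases, a contradiction. Hence $r>0$.

Write $r=\sin\varphi$ with $0<\varphi<\pi/2$. Vary $\varphi$, keeping $p$ and $v$ fixed and rotating $(x,y)$ so that $dx/d\varphi=y$ and $dy/d\varphi=-x$. This stays in $\mathcal P$, and
\[
\frac{d\mu}{d\varphi}=w,\qquad \frac{dw}{d\varphi}=-(\mu-p).
\]
From $G=s^2(1+v)(\mu^2+D)/D$ we get
\[
\frac12\frac{d\ln G}{d\varphi}=-\frac rs+\frac{pw}{\mu^2+D}+\frac{(\mu-p)w}{D}.
\]
If $rq=\beta\mu$, then $r/s=\mu w/D$. In that case $w>0$, and the right side equals
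\[
pw\Big(\frac1{\mu^2+D}-\frac1D\Big)<0 .
\]
A small decrease of $\varphi$ would then increase both $G$ and $F$, a contradiction.

\section{Proof of Theorem \ref{T3}}\label{A3}

Let $\omega$ be a maximizer in \eqref{phi}.

\emph{Part (a).} Use the Gaussian variables \eqref{test}. By \eqref{mmse}, $E[S|U,Y]=(rq-\beta\mu)U+\beta Y$. The coefficient of $U$ is nonzero by Lemma \ref{L3}, so $g<\Var(S|Y)$. Hence
\[
G=\frac{g\Var(Y)}{Q}<\frac{\Var(S|Y)\Var(Y)}{Q}=\Var(Y|S)\le\Var(Y-S)\le1+P_1+P_2+2x\sqrt{P_1}.
\]
Also $F\le1+P_2-x^2$. Taking $\rho=x/\sqrt{P_2}$ in \eqref{both} proves the strict inequality.

Estimating $S$ by $Y-X_1$ shows that $g\le1+P_2$. Therefore
\[
G\le(1+P_2)\frac{(\sqrt{P_1}+\sqrt{P_2}+q)^2+1}{Q}\to1+P_2\qquad(Q\to\infty).
\]
Since $\Phi(0)\ge C_2$, the limit follows.

\emph{Part (b).} The maximum defining $\Phi^{\rm nf}(R_2)$ is attained at a point with $r=0$. By Lemma \ref{L3}, no such point is a maximizer in \eqref{phi}.

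\emph{Part (c).} We construct a point with $r=0$ that has the same value of $g$. Put
\[
t=p+x,\qquad m=y^2+v+1,\qquad A=\frac{sqw}{\sqrt D},\qquad B=\frac{yw+v+1}{\sqrt D}.
\]
Direct expansion gives $A+B=\sqrt D$, $A^2=s^2Q-g$ and $B^2=m-g$. Define
\[
A_0=\sqrt{Q-g}=\sqrt{A^2+r^2Q},\qquad D_0=(A_0+|B|)^2,\qquad y_0=\frac{A_0|B|-g}{q}.
\]
Then
\begin{equation}\label{D0}
D_0\ge D+r^2Q,\qquad D_0=Q+2qy_0+m .
\end{equation}
The identity $mQ=(B^2+g)(A_0^2+g)=(A_0|B|-g)^2+gD_0$ gives
\[
F_0:=m-y_0^2=\frac{gD_0}{Q}=\frac{FD_0}{D}\ge F\ge1 .
\]
So $\omega_0=(p,0,x,y_0,F_0-1)$ lies in $\mathcal P$ and is feasible for $\Phi^{\rm nf}(R_2)$. Its values of $D$, $F$ and $G$ are $D_0$, $F_0$ and $G_0=F_0(1+\tau^2)$, where $\tau=t/\sqrt{D_0}$.

Put $u=rq/\sqrt{D_0}$. By \eqref{D0},
\[
G=\frac gQ\big((t+rq)^2+D\big)\le F_0(1+\tau^2+2\tau u)\le F_0(1+2\tau^2+u^2),
\]
and $u^2\le1-F/F_0\le1-1/F_0$. The bound $u^2\le1$ gives $G\le2G_0$. The bound $u^2\le F_0-1$ gives
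\[
G\le F_0(F_0+2\tau^2)\le F_0^2(1+\tau^2)^2=G_0^2 .
\]
Since $\frac12\log G_0\le\Phi^{\rm nf}(R_2)$, both inequalities of (c) follow.

\end{document}
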